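# Classification of Pfaffian Ensembles with Almost Everywhere Non-Zero Pair Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all measurable pair interactions, non-zero almost everywhere on a $\sigma$-finite measure space, whose $N$-particle Boltzmann factor is the highest non-vanishing correlation function of a Pfaffian kernel. For $N\ge4$ there are four families, each depending on arbitrary functions. Three of them contain the Hermitean, symmetric and symplectic matrix integrals, and the fourth is elliptic. For $N=3$ the list also includes a family with two species of particles. Every Pfaffian point process with such a density is on the list, and the converse holds when the moments converge absolutely.

## 1 Introduction

In [8] van de Leur placed the symmetric and symplectic matrix integrals in the Spin group orbit of a fermionic vacuum vector. These integrals have two properties at once. Each is the partition function of a gas whose particles interact in pairs, and each is governed by Wick's formula, so that its correlation functions are Pfaffians. A few other gases share both properties, for instance the quaternionic Ginibre ensemble [5] and the Bures ensemble [4]. Our aim is to find all of them.

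Let $(X,\mu)$ be a $\sigma$-finite measure space, let $f:X^2\to\mathbb C$ be measurable, symmetric and non-zero almost everywhere, and put
$$p(x_1,\dots,x_N)=\prod_{i<j}f(x_i,x_j).\tag{1.1}$$
A *kernel* is a measurable $2\times2$ matrix function with $K(y,x)=-K(x,y)^T$. We call a function $p$ on $X^N$ *Pfaffian* if there is a kernel such that, almost everywhere,
$$\operatorname{Pf}\big(K(x_i,x_j)\big)_{1\le i,j\le n}=\begin{cases}p(x_1,\dots,x_N)&\text{for }n=N,\\0&\text{for }n>N.\end{cases}\tag{1.2}$$
The density of a Pfaffian point process with $N$ points has this property. The property is not affected by a non-zero factor $\prod w(x_i)$, so the external potential plays no role. We write $f\approx f_0$ if $f(x,y)=w(x)w(y)f_0(x,y)$ for a measurable $w\ne0$.

We first show (Theorem 2.1) that for $N\ge2$ an almost everywhere non-zero function is Pfaffian if and only if it has the *symmetric form*
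$$p=\det\big(\varphi_a(x_i)\big)_{1\le a,i\le N}\ \operatorname{Pf}\begin{pmatrix}\epsilon(x_i,x_j)&\chi_c(x_i)\\-\chi_c(x_j)&0\end{pmatrix},\tag{1.3}$$
with $\epsilon$ skew-symmetric and $m\equiv N \bmod 2$ border functions $\chi_c$, or the *symplectic form*
$$p=\det\big(\Phi(x_1);\dots;\Phi(x_N)\big),\tag{1.4}$$
where the $2\times2N$ matrices $\Phi(x_i)$ are the block rows.

Our main result (Theorem 7.1) is that for $N\ge4$ the product (1.1) is Pfaffian if and only if $f\approx f_0$, where $f_0$ is one of
$$(g_y-g_x)(h_y-h_x),\tag{1.5}$$
$$(g_y-g_x)\operatorname{sn}(h_y-h_x;k),\qquad k^2\ne0,1,\tag{1.6}$$
$$(g_y-g_x)\,s_{xy},\qquad s_{xy}=\begin{cases}\operatorname{sg}(r_y-r_x)&\text{if }r_x\ne r_y,\\[1mm] \dfrac{h_y-h_x}{h_y+h_x}&\text{if }r_x=r_y,\end{cases}\tag{1.7}$$
$$(g_y-g_x)(h_y-h_x)(g_y-h_x)(h_y-g_x).\tag{1.8}$$
Here $g,h:X\to\mathbb C$ and $r:X\to\mathbb R$ are measurable, subscripts denote arguments, and sn is Jacobi's elliptic function.

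For $N=3$ the same statement holds with one more family. In it $X=X_+\sqcup X_-$, $t:X\to\mathbb C$ is measurable, and
$$f_0(x,y)=\begin{cases}(t_y-t_x)^2&\text{if }x,y\text{ lie in the same part},\\ n(t_x)\,\Theta\, n(t_y)^T&\text{if }x\in X_+,\ y\in X_-,\end{cases}\tag{1.9}$$
where $n(t)=(1,t,t^2)$. Let $J$ be the matrix with $n(t)Jn(u)^T=(t-u)^2$. The constant matrix $\Theta$ must satisfy
$$(c_2-1)^2=4c_3(c_1-2),\quad\text{where}\quad\det(\lambda+J^{-1}\Theta^TJ^{-1}\Theta)=\lambda^3+c_1\lambda^2+c_2\lambda+c_3.\tag{1.10}$$

The families overlap. Family (1.5) contains the Hermitean matrix integrals and the biorthogonal ensembles of [1, 10]. Family (1.7) gives the symmetric matrix integrals for $g_x=r_x=x$, and the Bures ensemble for $g_x=h_x=x$ and constant $r$. Family (1.8) gives the symplectic matrix integrals for $g=h$, and the quaternionic Ginibre ensemble for $h=\bar g$. No regularity or invariance of $f$ or $K$ is assumed. However, the condition $f\neq0$ excludes hard cores and discrete state spaces.

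That (1.3) and (1.4) lead to Pfaffians is due to de Bruijn [3], Tracy and Widom [14] and Rains [12]. The product formulas behind (1.6) and (1.7) are those of Palmer and Tracy [11] and Schur [13]; see [6] for related BKP tau-functions. So the sufficiency of (1.5)–(1.8) is essentially classical, and our contribution is that the list is complete. Borodin and Rains [2] studied the variety of Pfaffian processes on a finite set, and Pfaffian kernels are ruled out for certain $p$-adic ensembles in [16]. We know of no earlier classification.

Two ideas below are borrowed. The last step of Lemma 2.1 follows Lovász's analysis of dependent families of lines [9]. Equation (5.1) is Hirzebruch's functional equation for four points, without translation invariance, and its solution sn is familiar from elliptic genera [7].

Only null sets matter in (1.2), so we take $\mu$ to be a probability measure, and identities are meant almost everywhere. *Generic* points are chosen outside a null set, so that by Fubini's theorem the identities in use remain true when these points are among the arguments. The *span* of a vector function is the smallest subspace containing almost all its values. All choices below, of bases, roots and preimages, can be made measurably. If $f(x,y)$ vanishes whenever $\xi_x=\xi_y$, then $\xi$ takes each value on a null set only. We use this to discard finitely many exceptional values.

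## 2 Pfaffian densities

Let $N\ge2$, let $I$ be a finite set with $|I|\ge N$, and let $K$ be a skew-symmetric form on $V_I=\bigoplus_{x\in I}V_x$, where $V_x=\mathbb C^2$. Assume that its restriction $K_S$ to $V_S$ is non-degenerate for $|S|=N$ and degenerate for $|S|>N$. Denote by $P_S$ the image of $V_S$ in $V_I/\operatorname{rad}K$. Any $N$ of the planes $P_x$ are independent.

For $|S|=N$ let $K^S$ be the Schur complement of $K_S$. Since $\operatorname{Pf}K_{S\cup T}=\operatorname{Pf}K_S\operatorname{Pf}K^S_T$, the diagonal blocks of $K^S$ vanish and its other blocks have rank at most one.

**Lemma 2.1.** *Let $|U|=N+2$ and $\operatorname{rank}K_U=2N+2$. Then the components of the vectors of $\operatorname{rad}K_U$ span an $N$-dimensional subspace $L\subset P_U$ which meets every $P_x$, $x\in I$, in a line.*

**Proof.** *Step 1: if $|W|=N+3$, then $\operatorname{rank}K_W\le2N+2$.* Otherwise $R=\operatorname{rad}K_W$ has dimension 2. No projection $\pi_x:R\to V_x$ is bijective, for then $K_{W\setminus x}$ would be non-degenerate. A non-zero vector of $R$ lies in at most two of the kernels $\ker\pi_x$, since it cannot be supported on $N$ points. There are at least five kernels, so three of them, say at $x,y,z$, are distinct lines.

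Put $S=W\setminus\{x,y,z\}$. The radical of $K^S_{\{x,y,z\}}$ is the projection of $R$. It is therefore spanned by $u_x-u_y$ and $u_y-u_z$, for suitable non-zero $u_x\in V_x$, $u_y\in V_y$, $u_z\in V_z$. The diagonal blocks of $K^S$ vanish, so $u_x$ is orthogonal to $V_x$, $V_y$ and $V_z$. Thus $u_x$ lies in the radical too, a contradiction.

It follows that $\operatorname{rad}K_{U'}\subset\operatorname{rad}K$ whenever $|U'|=N+2$ and $\operatorname{rank}K_{U'}=2N+2$.

*Step 2: any $N+1$ planes are dependent.* Let $|S|=N$ and $x\notin S$. If all blocks $K^S_{xy}$ vanish, then $P_x\subset P_S$. If $K^S_{xy}\ne0$, then $U'=S\cup\{x,y\}$ has rank $2N+2$. The left kernel of $K^S_{xy}$ gives a non-zero vector of $\operatorname{rad}K_{U'}\subset\operatorname{rad}K$ supported on $S\cup x$.

*Step 3.* By Step 2, any $N+2$ planes span at most $2N+2$ dimensions. Call a set of $N+2$ points *wide* if equality holds. By Step 1, $U$ is wide.

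The linear relations between the planes of a wide set form a two-dimensional space. For each point there is a non-zero relation omitting it, and no non-zero relation omits two points. Hence the relations project onto a line $L_x$ in each $P_x$. These lines span an $N$-dimensional space $L$, and any $N$ of them are independent. Modulo $L$ the $N+2$ planes become independent lines. So the $P_{U\setminus x}$ are hyperplanes of $P_U$ with intersection $L$.

Let $y\notin U$. Then $P_y\not\subset L$, since $P_y$ is independent of $N-1$ of the lines $L_x$. Thus $P_y\not\subset P_{U\setminus x}$ for some $x\in U$, and $(U\setminus x)\cup y$ is wide. The two wide sets share the relation supported on $U\setminus x$, so they have the same space $L$. Hence $P_y\cap L$ is a line. ∎

Now let $K$ satisfy (1.2) with $p\ne0$. Suppose first that $\operatorname{rank}K_U=2N$ for almost all $U\in X^{N+2}$. For generic $S\in X^N$ we then have $K(x,y)=K(x,S)K_S^{-1}K(S,y)$, also for $y=x$. This gives (1.4).

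Otherwise fix a generic $U$ of rank $2N+2$, and vectors $e_1,\dots,e_N\in V_U$ representing a basis of $L$. By the lemma for $U\cup x$ there are $0\ne u(x)\in V_x$ and numbers $\varphi_a(x)$, unique up to a common factor, such that $u(x)-\sum_a\varphi_a(x)e_a\in\operatorname{rad}K_{U\cup x}$. By the lemma for $U\cup\{x,y\}$ this vector is also orthogonal to $V_y$. Complete $u(x)$ to a basis $u(x),v(x)$ of determinant one. Then
$$p=\pm\det(\varphi_a(x_i))\,\operatorname{Pf}\operatorname{Gram}\big(v(x_1),\dots,v(x_N),e_1,\dots,e_N\big).$$
After a change of basis, the constant block $\operatorname{Gram}(e_a)$ is the direct sum of a zero block and an invertible block. Taking the Schur complement of the latter gives (1.3).

Conversely, (1.4) comes from $K(x,y)=\Phi(x)M\Phi(y)^T$ with $\operatorname{Pf}M=1$. For (1.3), define the Gram matrix of symbols $v(x),e_1,\dots,e_m$ by the bordered matrix. Add an orthogonal non-degenerate block $e_{m+1},\dots,e_N$, and let $K$ be the Gram kernel of $u(x)=\sum\varphi_a(x)e_a$ and $v(x)$. More than $N$ of the $u(x_i)$ are dependent, so (1.2) holds up to a constant. We have proved:

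**Theorem 2.1.** *Let $N\ge2$. An almost everywhere non-zero function on $X^N$ is Pfaffian if and only if it has the form (1.3) or (1.4).*

A probability density of either form defines a Pfaffian point process if its moments converge absolutely. The moments are the integrals of $\varphi_a(x)\epsilon(x,y)\varphi_b(y)$ and $\varphi_a\chi_c$, respectively of the $2\times2$ minors of $\Phi$. This is [12, Theorem 1.1 and Corollary 1.3]. Borders are covered by adjoining $m$ points to $X$ and their indicator functions to the $\varphi_a$.

## 3 Product formulas and reduction to three particles

The product of (1.5) over all pairs consists of two Vandermonde determinants, so it is (1.3) with $m=N$. The product of (1.8) is (1.4), where $\Phi$ has rows $(g^a)$ and $\big((h^a-g^a)/(h-g)\big)$, $0\le a<2N$.

For (1.6) and (1.7) we use
$$\prod_{i<j}s_{x_ix_j}=\operatorname{Pf}(s_{x_ix_j}),\qquad N\text{ even}.\tag{3.1}$$
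For $s_{xy}=(H_y-H_x)/(H_y+H_x)$ this is Schur's identity. Taking $H=h\Lambda^r$ and $\Lambda\to\infty$ gives it for the function $s$ in (1.7), where we may assume $h\neq0$.

It also holds for $s_{xy}=\sqrt k\operatorname{sn}(h_y-h_x)$ [11]. Indeed, both sides are elliptic in $h_{x_1}$ and change sign under the half-period $2\mathbf K$. Their residues agree by induction, because $k\operatorname{sn}u\operatorname{sn}(u+i\mathbf K')=1$.

For odd $N$ we apply (3.1) with one extra fixed point, which supplies a border and a one-particle factor. This proves:

**Proposition 3.1.** *The interactions (1.5)–(1.8) are Pfaffian for every $N\ge2$.*

For the converse, let (1.1) be Pfaffian with $N\ge3$, and fix $N-3$ generic arguments. In the symplectic case we obtain $2\times6$ matrices with
$$f_{xy}f_{yz}f_{zx}=\det(\Phi_x;\Phi_y;\Phi_z).\tag{3.2}$$

In the symmetric case the determinant becomes a $3\times3$ determinant. The fixed points become further borders of the Pfaffian, and the Schur complement used in Section 2 leaves one or three borders. In both cases the Pfaffian has the form $\chi_x\epsilon_{yz}+\chi_y\epsilon_{zx}+\chi_z\epsilon_{xy}$. It is non-zero, so $\chi\ne0$ almost everywhere. Absorbing $\chi$ we obtain
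$$f_{xy}f_{yz}f_{zx}=\det(\varphi_x,\varphi_y,\varphi_z)\,(\epsilon_{xy}+\epsilon_{yz}+\epsilon_{zx}),\qquad\varphi:X\to\mathbb C^3.\tag{3.3}$$

## 4 The symmetric case

We show that the determinant in (3.3) must be a Vandermonde determinant.

**Proposition 4.1.** *If (3.3) holds, then almost all points $[\varphi_x]\in\mathbb P^2$ lie on one smooth conic.*

**Proof.** Take independent random points $a_1,a_2,\dots$ and $x_1,x_2,\dots$. Almost surely (3.3) holds, with non-zero sides, for every triple of them. So no three of their images in $\mathbb P^2$ are collinear.

Regard the sequence $x=(x_n)$ as a single point, with values taken in a non-principal ultrapower of $\mathbb C$. This is a field containing $\mathbb C$. In it put
$$\gamma=\varphi_x,\qquad F_i=f(x,a_i),\qquad \ell_{ij}=\det(\gamma,\varphi_{a_i},\varphi_{a_j}),\qquad T_{ij}=f(a_i,a_j)F_iF_j/\ell_{ij}.$$
The $F_i$ and $\ell_{ij}$ are non-zero, and $[\gamma]\notin\mathbb P^2(\mathbb C)$. By (3.3),
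$$T_{ij}+T_{jk}+T_{ki}\in\mathbb C.\tag{4.1}$$

After renumbering, all $F_k$ are rational functions of $\gamma,F_1,F_2$, of degree bounded independently of $k$. This is clear if all $T_{ij}$ lie in $\mathbb C$. If $T_{12}\notin\mathbb C$, then $T_{2k}+T_{k1}\ne0$ by (4.1), and (4.1) can be solved for $F_k$.

Consider the irreducible complex variety with generic point $(\gamma,F_1,F_2)$. Choose a point on it at which none of the countably many numerators and denominators vanishes. Choose an irreducible curve through this point on which $[\gamma]$ is not constant, and let $C$ be its smooth projective model. Then (4.1) holds on $C$, and $[\gamma]$ maps $C$ onto an irreducible plane curve $\Gamma$. Let $D_k\subset C$ consist of the zeros and poles of $F_1$, $F_k$ and the vector $\gamma$. The size of $D_k$ is bounded independently of $k$.

Put $z_k=[\varphi_{a_k}]$ and let $i,j>1$. Suppose that $\nu\in C$ maps to a point of the line $z_iz_j$ other than $z_i$ and $z_j$. Then $\nu\in D_i\cup D_j$. For otherwise $T_{ij}$ has a pole at $\nu$ while $T_{1i}$ and $T_{1j}$ do not, which contradicts (4.1).

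Call $j$ exceptional for $i$ if $z_j$ lies on a line joining $z_i$ to a different point in the image of $D_i$, or if $z_i$ is a smooth point of $\Gamma$ and $z_j$ lies on its tangent. No three $z_k$ are collinear, so each $i$ has boundedly many exceptions. Every infinite set of indices therefore contains a pair $i,j$ neither of which is exceptional for the other. The line $z_iz_j$ then meets $\Gamma$ only within $\{z_i,z_j\}$.

Every line meets $\Gamma$, so all but finitely many $z_k$ lie on $\Gamma$. Choosing such a pair among the smooth points, we get a line that meets $\Gamma$ transversally in exactly two points. So $\Gamma$ is a conic.

It follows that six independent points $[\varphi_x]$ lie on a conic with probability one, since otherwise infinitely many disjoint sextuples of the $z_k$ would fail to do so. Five generic points determine this conic, and it is smooth. ∎

After a linear change of coordinates, $\varphi_x=\lambda_x^2(1,g_x,g_x^2)$. Put $f_{xy}=\lambda_x\lambda_y(g_y-g_x)s_{xy}$. Then $s$ is skew-symmetric and non-zero, and after rescaling $\epsilon$,
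$$s_{xy}s_{yz}s_{zx}=\epsilon_{xy}+\epsilon_{yz}+\epsilon_{zx}.\tag{4.2}$$

## 5 The addition formula

We now solve (4.2). We may multiply $s_{xy}$ by a constant and by $e_xe_y$ with $e=\pm1$. Put $q_{xyz}=s_{xy}s_{yz}s_{zx}$. Then (4.2) gives the four-point equation
$$q_{xyz}=q_{oxy}+q_{oyz}+q_{ozx}.\tag{5.1}$$
Fix generic points $o,o'$ and put $a_x=s_{xo}$, $b_x=s_{xo'}$, $m=ab$ and $\kappa=a/b$. Taking $z=o'$ in (5.1) we find
$$(a_xa_y-b_xb_y)\,s_{xy}=s_{oo'}\,(m_y-m_x).\tag{5.2}$$
If some point $\omega$ has $s_{\omega x}=s_{\omega y}=s_{\omega z}=\pm1$, then (5.1) with $\omega$ in place of $o$ becomes
$$(1+s_{xy})(1+s_{yz})(1+s_{zx})=(1-s_{xy})(1-s_{yz})(1-s_{zx}).\tag{5.3}$$

**Lemma 5.1.** *A skew-symmetric solution of (5.3) has the form given in (1.7).*

**Proof.** Let $E_x=\{z: s_{zx}=1\}$ and $r_x=\mu(E_x)$. If $s_{xy}\ne-1$, then (5.3) gives $E_x\subset E_y$ up to a null set. Hence $s_{xy}=\operatorname{sg}(r_y-r_x)$ for $r_x\ne r_y$.

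Let $B$ be a level set of $r$ of positive measure. The sets $E_x$, $x\in B$, are nested and have equal measure, so they agree with one set $E$. Since $s$ is skew-symmetric, $E\cap B$ is null. Thus $s\ne\pm1$ on $B\times B$, and there (5.3) says that $(1+s_{xy})/(1-s_{xy})=h_y/h_x$ for some $h$. ∎

*First suppose that $\kappa_x\kappa_y=1$ on a set of positive measure.* Then for some $\eta$ both $D=\{\kappa=\eta\}$ and $\{\kappa=1/\eta\}$ have positive measure. By (5.2), $m$ is constant on $D$, and then (5.2) on $D\times D$ gives $\eta=\pm1$. We normalize $s$ so that $a=1$ on $D$.

For $x\in D$ and $y\notin D$, equation (5.2) shows that $s_{xy}$ does not depend on $x$. Apply (5.2) again, with two points of $D$ as base points and with $y,o$ as arguments. This gives $s_{xy}^2=1$. After changing signs outside $D$ we have $s_{xy}=1$.

Now (5.3) holds for all triples. For a triple in $D$ take $\omega=o$, and for a triple outside $D$ take $\omega\in D$. For a mixed triple both sides vanish. So Lemma 5.1 applies.

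*Next suppose that $\kappa_x\kappa_y\ne1$ almost everywhere.* Then $m_x\ne m_y$ almost everywhere. Normalize $s_{oo'}=1$ and use (5.2) as a formula for $s$. Substitution gives
$$q_{xyz}+\sum_{\rm cyc}a_xa_ys_{xy}=\frac{\kappa_x\kappa_y\kappa_z}{\prod_{\rm cyc}(\kappa_x\kappa_y-1)}\sum_{\rm cyc}(m_y-m_x)\Big(\kappa_z+\frac1{\kappa_z}-\frac1{m_z}\Big).\tag{5.4}$$
The left-hand side vanishes by (5.1). So $\kappa+\kappa^{-1}-m^{-1}$ is an affine function of $m$, which means that
$$a^2+b^2=1+\alpha\,ab+\gamma\,a^2b^2\tag{5.5}$$
for constants $\alpha,\gamma$. Choose $S,S'$ with $SS'=\gamma$ and $(1-S)(1-S')=\alpha^2/4$. There are three cases.

(a) *$\gamma=0$.* Then (5.5) gives $(a_xb_y-a_yb_x)(a_xa_y-b_xb_y)=m_y-m_x$. So $s_{xy}=a_xb_y-a_yb_x$, and we obtain (1.5).

(b) *$S=S'\ne0$.* Then $\alpha=2\eta(1-S)$ with $\eta=\pm1$, and (5.5) reads $(a-\eta b)^2=(1-\eta Sm)^2$. Adjoin a point $\omega$ with $(a,b)=(1,\eta)/\sqrt S$, and define $s_{\omega y}$ by (5.2). This gives $s_{\omega y}=\pm1/\sqrt S$. The new point lies on (5.5), so both sides of (5.4) vanish for triples containing it. Hence (5.1) holds with $\omega$ in place of $o$. After a change of signs, $\sqrt S\,s$ satisfies (5.3), and we obtain (1.7).

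(c) *$\gamma\ne0$ and $S\ne S'$.* Put $k^2=S'/S$, and choose $d$ with $\operatorname{sn}^2d=S$ and $2\operatorname{cn}d\operatorname{dn}d=\alpha$. By the addition theorem for sn, the roots of (5.5) for $a=\operatorname{sn}h/\operatorname{sn}d$ are $b=\operatorname{sn}(h\pm d)/\operatorname{sn}d$. They are exchanged by $h\mapsto2\mathbf K-h$. So we may write
$$a_x=\operatorname{sn}h_x/\operatorname{sn}d,\qquad b_x=\operatorname{sn}(h_x+d)/\operatorname{sn}d.$$
Jacobi's formula $E(u)+E(v)-E(u+v)=k^2\operatorname{sn}u\operatorname{sn}v\operatorname{sn}(u+v)$ [15, Chapter XXII] shows that $\operatorname{sn}(h_x-h_y)/\operatorname{sn}d$ solves (4.2). It therefore satisfies (5.2) with base points $h=0$ and $h=-d$. Hence it equals $s_{xy}$.

Together with Section 4 this gives:

**Proposition 5.1.** *If (3.3) holds, then $f$ is equivalent to (1.5), (1.6) or (1.7).*

## 6 The symplectic case

Assume (3.2). The wedge product is a non-degenerate symmetric form on $\Lambda^2\mathbb C^4$, and its non-zero isotropic vectors correspond to planes in $\mathbb C^4$. A *realization* of $f$ is a family of isotropic vectors with $v_x\wedge v_y=f_{xy}$.

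Each generic point $o$ provides a realization. Let the columns of the $6\times4$ matrix $\pi_o$ span $\ker\Phi_o$, and take suitably scaled Plücker vectors of the row spaces of $\Phi_x\pi_o$. In particular $f$ has rank at most 6.

Suppose that the rank is at most 4. The span of $v$, modulo its radical, then embeds isometrically in $\mathbb C^2\otimes\mathbb C^2$, whose isotropic vectors are the pure tensors. So $f$ has the form (1.5).

From now on the rank is at least 5. Then every realization has a non-degenerate span, and any two differ by an element of $O_6$. Since $SO_6$ is the image of $SL_4$, the realizations form at most two classes under linear transformations of $\mathbb C^4$. For rank 5 there is only one class. We assign to a point $o$ the class of its realization.

For $2\times2$ matrices let $W(A_1,A_2,A_3)$ be the determinant with block rows $(1,A_i,A_i^2)$.

**Lemma 6.1.** *Let $o,o'$ be generic points of the same class. In a suitable basis the planes of their realization are $(0,1)$ at $o$, $(1,0)$ at $o'$, and $(1,A_x)$ at almost every $x$. Moreover $f_{xy}\approx\det(A_x-A_y)$, and*
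$$W(A_x,A_y,A_z)=\det(A_x-A_y)\det(A_y-A_z)\det(A_z-A_x).\tag{6.1}$$

**Proof.** Fix a realization in this class, with planes $\ell_x$. Choose $\pi_o,\pi_{o'}$ so that $\Phi_x\pi_o$ and $\Phi_x\pi_{o'}$ both have row space $\ell_x$. Write a basis of $\ker\Phi_o\cap\ker\Phi_{o'}$ as $\pi_oe=\pi_{o'}e'$, with $4\times2$ matrices $e,e'$. These span the annihilators of $\ell_{o'}$ and $\ell_o$. As $f_{oo'}\ne0$, the columns of $(e',e)$ are a basis of $\mathbb C^4$. Hence those of $(\pi_oe',\pi_oe,\pi_{o'}e)$ are a basis of $\mathbb C^6$.

In this basis $\Phi_x=(\Phi_0,\Phi_1,\Phi_2)$, where $\Phi_1$ is invertible and both $(\Phi_0,\Phi_1)$ and $(\Phi_1,\Phi_2)$ have row space $\ell_x$. Hence $\Phi_x=\Phi_0\,(1,A_x,A_x^2)$. At $o$ and $o'$ we get $(0,0,1)$ and $(1,0,0)$.

By (3.2), the quotient of the two sides of (6.1) is a product $w_xw_yw_z$. This extends to $o$ and $o'$ if each $\det(A_x-A_y)$ is read as the $4\times4$ determinant of the two planes. Direct evaluation gives $w_ow_xw_y=w_{o'}w_xw_y=w_ow_{o'}w_x=1$. So $w$ is constant and $w^3=1$. ∎

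Write $A^0$ for the traceless part of $A$. The span of the $A_x^0$ is non-degenerate for the trace form and has dimension at least 2. For otherwise the $A_x$ are simultaneously triangular, and $f$ has rank at most 4.

Fix a generic non-scalar $B=A_z$, and put $C_x=(A_x-B)^{-1}A_x(A_x-B)$. Column operations give
$$W(B,A_x,A_y)=\det(A_x-B)\det(A_y-B)\det(C_x-C_y).\tag{6.2}$$
Thus $\det(C_x-C_y)=\det(A_x-A_y)$. Since $C_x$ is conjugate to $A_x$, we get $\operatorname{tr}C_x^0C_y^0=\operatorname{tr}A_x^0A_y^0$, also for $y=x$.

Matching the two families on a basis of the span defines an isometry $R$ of $sl_2$. The vector $C_x^0-RA_x^0$ is isotropic and lies in a non-degenerate space of dimension at most one, so it vanishes. Every isometry of $sl_2$ is $\pm\operatorname{Ad}G$. Therefore
$$A_x^0\,(A_x-B)G=\pm(A_x-B)G\,A_x^0,\tag{6.3}$$
where the sign and the invertible matrix $G$ depend only on $B$.

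*Suppose that the sign is $+$ for some such $B$.* Then there is $0\ne\xi(x)\in\mathbb C^3$ with $\xi_0(A_x-B)G=\xi_1A_x+\xi_2$; for scalar $A_x$ take $\xi_0=0$. Equivalently,
$$(1,A_x)\,L(\xi)=0,\qquad L(\xi)=\begin{pmatrix}\xi_0BG+\xi_2\\ \xi_1-\xi_0G\end{pmatrix}.$$
Since $B$ is not scalar, $L(\xi)\neq0$. Its rank is one for only finitely many $[\xi]$. Each of these occurs on a null set, because planes annihilating a common vector have $f=0$.

So $\ell_x$ is the annihilator of $L(\xi(x))$, and $f_{xy}\approx\det\big(L(\xi(x)),L(\xi(y))\big)$. This determinant is quadratic in each of the two vectors and invariant under $SL_2$ acting on the pair. It is therefore a quadratic form in the vector product $\xi(x)\times\xi(y)$.

A degenerate ternary form factors, which would give rank at most 4. All non-degenerate ones are equivalent, and one of them yields the resultant of two binary quadratic forms. Let $g_x,h_x$ be the roots of the form attached to $x$, in a coordinate in which they are almost everywhere finite. We obtain (1.8).

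*Suppose that the sign is $-$ for almost all such $B$.* Let $X_+$ be the set where $A_x$ is scalar, and $X_-$ its complement. For $A=A_x$ with $x\in X_-$, equation (6.3) says that $(A-B)G$ and $A(A-B)G$ have trace zero. Writing $\bar G$ for the adjugate and using the Cayley–Hamilton theorem, we get
$$\operatorname{tr}AG=\operatorname{tr}BG,\qquad \operatorname{tr}G\cdot\det A=\operatorname{tr}A\bar G\bar B.\tag{6.4}$$
These are linear equations for the Plücker vector $(1,A,\det A)$. They are independent, since $B$ is not scalar.

Assume that these vectors span four dimensions over $X_-$. Then the pencil of equations (6.4) does not depend on $B$. There are two possibilities.

- If the pencil involves $\det A$, normalize $\operatorname{tr}G=1$. The first equation shows that $G$ does not depend on $B$. The second then gives $\bar G(\bar B-\bar B')\in\mathbb CG$ for two choices $B,B'$. So the $A_x$, $x\in X_-$, lie on an affine line, and the span has dimension at most 3.
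- If it does not, then $\bar G=-G$, and the space $G\,\mathbb C[B]$ does not depend on $B$. Neither does its algebra of right multipliers, which is $\mathbb C[B]$. So all $A_x$ commute.

Both conclusions are impossible. Hence the span over $X_-$ has dimension at most 3. It is non-degenerate of dimension 3, since otherwise $f$ would vanish on a set of positive measure. So over $X_-$ the points $[v_x]$ lie on a smooth conic. The same is true over $X_+$, and both parts have positive measure because the rank is at least 5.

The two conics form the Zariski closure of the essential range of $[v_x]$, so the partition does not depend on $o,o'$. The points $o,o'$ both lie on the conic of scalar matrices. Thus points of the same class lie in the same part. We arrive at:

**Proposition 6.1.** *Suppose that (3.2) holds and that $f$ is not equivalent to (1.5) or (1.8). Then $f$ has rank 6 and is equivalent to (1.9) for some matrix $\Theta$. The parts $X_\pm$ are the two classes, and in Lemma 6.1 the matrices $A_x$ are scalar on the class of $o,o'$.*

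## 7 Two species of particles

It remains to determine $\Theta$. For this we evaluate $W$.

**Lemma 7.1.** *For $2\times2$ matrices $A_1,A_2,A_3$ put*
$$Y_{ij}=\det A_i+\det A_j-\tfrac12\operatorname{tr}A_i\operatorname{tr}A_j,\qquad Z_{ij}=\operatorname{tr}A_i^0A_j^0,$$
$$\delta=\det(1,\operatorname{tr}A_i,\det A_i)_{i=1,2,3}\cdot\operatorname{tr}A_1^0A_2^0A_3^0.$$
*Then $Y_{ij}+Z_{ij}=\det(A_i-A_j)$, $\delta^2=-\det Y\det Z$, and*
$$2W(A_1,A_2,A_3)=\det Y+\operatorname{tr}(Z\operatorname{adj}Y)+2\delta.\tag{7.1}$$

**Proof.** The first identity is immediate. The second follows from the Gram determinants $\det Y=\frac12\det(1,\operatorname{tr}A_i,\det A_i)^2$ and $\det Z=-2(\operatorname{tr}A_1^0A_2^0A_3^0)^2$.

Each $2\times2$ minor of $(1,A,A^2)$ is affine in $A^0$, with coefficients polynomial in $\operatorname{tr}A$ and $\det A$. By Laplace expansion and conjugation invariance, $W$ is a combination of $1$, $Z_{12}$, $Z_{23}$, $Z_{13}$ and $\operatorname{tr}A_1^0A_2^0A_3^0$, with coefficients depending only on the traces and determinants. So is the right-hand side of (7.1), because $Z_{ii}=-Y_{ii}$.

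For diagonal matrices $2W=\det(Y+Z)$ and $Z$ has rank at most one, so (7.1) holds. Interchanging the eigenvalues of each $A_i$ shows that the first four coefficients agree.

The minors which involve $A^0$ take their columns from two different blocks, and the three pairs of blocks contribute the factors $1$, $\operatorname{tr}A$ and $\det A$. In the trilinear term each pair is used once. The last coefficient is alternating, so it is a constant times $\det(1,\operatorname{tr}A_i,\det A_i)$.

To fix the constant take $A_1=E_{12}$, $A_2=E_{11}$, $A_3=E_{12}+E_{21}$. Then $\delta=\frac12$ and $W=0$, while $W=-1$ for the transposed matrices. Transposition changes only the sign of the last term. ∎

In the situation of Proposition 6.1 let the matrices be scalar on $X_+$, and take three generic points of $X_-$. Then $Y$ and $Z$ are the Gram matrices of the projections of their Plücker vectors to the span $V_+$ over $X_+$ and to $V_+^\perp=sl_2$.

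Put $F=Y+Z$, and let $\mathcal N$ have the rows $n(t_x)$ of the three points. Up to a common diagonal rescaling, $F=\mathcal NJ\mathcal N^T$ and $Y=\mathcal N\Theta^TJ^{-1}\Theta\mathcal N^T$. Hence
$$\det Y=c_3\det F,\qquad\operatorname{tr}(F\operatorname{adj}Y)=c_2\det F,\qquad\det Z=(1-c_1+c_2-c_3)\det F.$$
The right-hand side of (6.1) is $\frac12\det F$. By Lemma 7.1, equation (6.1) on $X_-$ is equivalent to
$$1-c_2+2c_3=2\delta/\det F.\tag{7.2}$$
Squaring gives (1.10).

Conversely, let $f$ be given by (1.9) and (1.10), with both parts of positive measure. We construct a realization with $A_x=t_x$ on $X_+$. For $y\in X_-$ the component of $v_y$ in $V_+$ is prescribed by $\Theta$. Choose its component in $sl_2$, linear in $n(t_y)$, so that $v_y\wedge v_{y'}=(t_y-t_{y'})^2$. This is possible because every symmetric form on $\mathbb C^3$ is a pull-back of the trace form.

After a generic Möbius transformation of $t$ on $X_+$, almost all these planes have the form $(1,A_y)$. The quotient $\delta/\det F$ is constant, and (1.10) says that (7.2) holds up to sign. If the sign is wrong, we negate the $sl_2$ component. Then (6.1) holds on $X_-$. For triples containing a scalar matrix it holds by (6.2). So $f$ is Pfaffian for $N=3$.

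Finally let $N\ge4$ in the symplectic case, still with $f$ not equivalent to (1.5) or (1.8). Fixing $N-4$ arguments gives (1.4) with four particles. Fixing two more, $z$ and $o$, gives a realization whose class is symmetric in $z$ and $o$. By Proposition 6.1 this class changes when $o$ passes from $X_+$ to $X_-$. By symmetry it also changes when $z$ does.

Keeping $o,o'\in X_+$, we therefore obtain two solutions of (6.1), of opposite classes, both scalar on $X_+$. They differ by an isometry of determinant $-1$ which preserves $V_+$. Now $\delta$ is a fixed multiple of the $6\times6$ determinant of the six projections, so $\delta/\det F$ changes sign. Both solutions satisfy (7.2), and hence $\delta=0$. Since $f$ has rank 6, we have $\det Z\ne0$. Thus
$$c_3=0,\qquad c_2=1.$$

Write $\operatorname{adj}\Theta=ab^T$ with column vectors $a,b$. Then $c_2=\frac14(a^TJa)(b^TJb)$, so $a$ and $b$ are not isotropic. By Möbius transformations of $t$ on the two parts we make both proportional to $(0,1,0)^T$. The mixed interaction becomes $(1,t_x^2)\,\Theta'\,(1,t_y^2)^T$, with $(\det\Theta')^2=c_2=1$. Replacing $t$ by $1/t$ on $X_-$ if necessary, we get $\det\Theta'=1$.

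The mixed interaction is then $\det(\gamma_x;\gamma_y)$, where $\gamma=(1,t^2)$ on $X_+$ and $\gamma=(1,t^2)M$ on $X_-$, for some $M\in SL_2$. Within each part,
$$(t_y-t_x)^2=\det(\gamma_x;\gamma_y)\,\frac{t_y-t_x}{t_y+t_x}.$$
This is (1.7) with $g=\gamma_2/\gamma_1$, $h=t$, $r=0$ on $X_+$ and $r=1$ on $X_-$.

Combining this with Theorem 2.1 and Propositions 3.1, 5.1 and 6.1, we obtain the classification.

**Theorem 7.1.** *Let $(X,\mu)$ be $\sigma$-finite, and let $f:X^2\to\mathbb C$ be measurable, symmetric and non-zero almost everywhere.*

1. *For $N\ge4$, the product (1.1) is Pfaffian in the sense of (1.2) if and only if $f\approx f_0$ with $f_0$ one of (1.5)–(1.8).*
2. *For $N=3$, it is Pfaffian if and only if $f\approx f_0$ with $f_0$ one of (1.5)–(1.8), or (1.9) subject to (1.10).*

## 8 Consequences of the classification

The first consequence is that four particles decide the matter.

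**Corollary 8.1.** *For $f$ as in Theorem 7.1, if (1.1) is Pfaffian for one $N\ge4$, then it is Pfaffian for all $N\ge2$.*

Next we return to the construction of [8]. Let $\psi^+(z)$ be the charged fermionic field used there, and let $s$ be as in (3.1). The families (1.6), (1.7) and the family (1.8) correspond, respectively, to the generalized Spin group elements
$$\exp\Big(\frac12\iint\psi^+(g_y)\psi^+(g_x)\,s_{xy}\,d\mu(x)\,d\mu(y)\Big),\qquad\exp\Big(\int\frac{\psi^+(h_x)\psi^+(g_x)}{h_x-g_x}\,d\mu(x)\Big).$$
Assume that all moments converge absolutely. By Section 3, the calculation of [8, Section 4] then expresses the partition functions, for even $N$ in the first case, as formal DKP tau-functions. So for $N\ge4$ these two substitutions in van de Leur's formulas account for all interactions of Theorem 7.1 except the determinantal family (1.5).

Finally, the classification forces the three classical repulsion exponents on every analytic interaction on the line.

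**Corollary 8.2.** *Let $X$ be an interval with Lebesgue measure. Let $f$ be symmetric, real analytic on $\{x<y\}$ and not identically zero there. If (1.1) is Pfaffian for some $N\ge3$, then there are a subinterval $I$ and $\beta\in\{1,2,4\}$ such that*
$$f(x,y)=(y-x)^\beta G(x,y)\qquad(x<y\text{ in }I),$$
*with $G$ analytic and nowhere zero on $I\times I$.*

**Proof.** Say that a function has order $\beta$ if this conclusion holds for it.

Suppose first that a symmetric function $Q$, analytic for $x<y$, is equivalent to (1.5) or (1.8) on a set $B$ of positive measure. Write $Q(x,y)=\langle v_x,v_y\rangle$ on $B$, with $v$ spanning a non-degenerate space. Then $v_x$ is linear in finitely many values $Q(x,a_j)$. So $v$ extends analytically to an interval that meets $B$ in positive measure. This formula for $Q$, and the polynomial equations satisfied by $v$, persist on that interval.

For rank at most 4, $v$ is a pure tensor in $\mathbb C^2\otimes\mathbb C^2$. For higher rank it is the symmetric square of the coefficient vector of a binary quadratic form. In both cases $w,g,h$ can be taken analytic on a subinterval, and $g,h$ are not constant. Thus $Q$ has order 2, except in case (1.8) with $g\equiv h$, where it has order 4.

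This covers (1.5), (1.8) and, by restriction to one part, (1.9). If in (1.7) all level sets of $r$ are null, then $f^2$ has the form (1.5), and $f$ has order 1.

In the remaining cases there is a set $B$ of positive measure on which $(m_x+m_y)f_{xy}$ has the form (1.5), with $m\ne0$. For (1.7) take a level set of $r$ and $m=h$. For (1.6) take $m=(1-k\operatorname{sn}^2h)/(1+k\operatorname{sn}^2h)$ and use the addition theorem.

Write $(m_x+m_y)f_{xy}=\langle u_x,u_y\rangle$ with $u$ isotropic in $\mathbb C^4$. Expand $u_y=\sum_j\lambda_j(y)u_{a_j}$, using at most four generic points $a_j$. Then
$$m_x\Big(f_{xy}-\sum_j\lambda_j(y)f_{xa_j}\Big)=-m_yf_{xy}+\sum_j\lambda_j(y)m_{a_j}f_{xa_j}.$$
If the bracket is non-zero on a set of positive measure, then $m$ agrees with an analytic function on a set of positive measure. The first part of the proof shows that $f$ has order 2.

Otherwise $f_{xy}=\langle v_x,v_y\rangle$ has rank at most 4 on $B$. The identity $(m_x+m_y)\langle v_x,v_y\rangle=\langle u_x,u_y\rangle$ is bilinear on the span of $(v,mv,u)$, so it also holds for $y=x$. Hence $v$ is isotropic, $f$ has the form (1.5) on $B$, and again its order is 2. ∎
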